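\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\OB}{\mathcal{OB}}
\newcommand{\GNC}{\ensuremath{\mathcal{GNC}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rrest}{\rho_{\textup{one-vs-rest}}}
\newcommand{\rone}{\rho_{\textup{one-vs-one}}}
\newcommand{\Lt}{\mathcal{L}_\tau}
\newcommand{\LH}{\mathcal{L}_{\textup{HardMax}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Generalized Neural Collapse Holds for Every Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
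Generalized neural collapse describes the last-layer features and classifier of a network whose number of classes $K$ may far exceed its feature dimension $d$. In the unconstrained features model with spherical constraints, the full phenomenon has been proved for $d=2$ and for $K\le 2d$. In general it has rested on two hypotheses: that optimal configurations have no rattlers, and that Softmax Codes coincide with solutions of the Tammes problem. This paper removes both. We show that for all $d$ and $K$ the largest one-vs-rest distance is exactly half the square of the Tammes distance, so every solution of the Tammes problem is a Softmax Code. We then prove that, for all $d$, $K$ and class sizes, every zero-temperature limit of global minimizers of the cross-entropy loss is collapsed, is self-dual, and solves the Tammes problem. With balanced classes, features and classifier align exponentially fast in the inverse temperature. We also give a necessary and sufficient condition for every Softmax Code to solve the Tammes problem. Finally, we determine the global minimizers at every temperature in several cases, including $d=2$ and $K=2d$.
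\end{abstract}

\section{Introduction}\label{sec:intro}

Deep classifiers trained beyond zero error tend to develop a simple last layer, a phenomenon that \citet{papyan} named \emph{neural collapse}. Its usual description involves a regular simplex with one vertex for each of the $K$ classes, which fits in a feature space of dimension $d$ only if $K\le d+1$. Language models, retrieval systems and face recognition operate far outside this range. For such settings, \citet{jiang} formulated \emph{Generalized Neural Collapse} (\GNC). It predicts three properties of normalized features and classifiers as the temperature of the cross-entropy (CE) loss tends to zero:
\begin{itemize}[leftmargin=0.2in]
\item \textbf{\emph{Variability Collapse} ($\GNC_1$):} Each class is represented by a single feature vector.
\item \textbf{\emph{Softmax Codes} ($\GNC_2$):} The smallest distance from a classifier weight to the convex hull of the other weights is as large as possible.
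\item \textbf{\emph{Self-Duality} ($\GNC_3$):} The feature of each class equals its classifier weight.
\end{itemize}

\citet{jiang} analyze \GNC\ through a limiting ``HardMax'' problem. They prove $\GNC_2$ in general, and $\GNC_1$ for classes that are not \emph{rattlers}, i.e., for classes that attain the minimum margin. Their Theorem~3.7 on $\GNC_3$ is conditional. It assumes that there are no rattlers, and shows that self-duality is then equivalent to Softmax Codes being the same as solutions of the \emph{Tammes problem}, which asks to maximize the minimum distance between $K$ points on a sphere. They conjecture that the two notions agree, and prove this for $d=2$ and $K\le d+1$. \citet{alcala} add the range $d+2\le K\le 2d$. These proofs concern cases where the Tammes problem is solved explicitly, which it almost never is when $K\gg d$.

\paragraph{Contributions.} We compare the two problems directly, without solving either. Our tool is an inequality showing that it pays to replace a classifier weight and its feature by their midpoint on the sphere.
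\begin{itemize}[leftmargin=0.2in]
\item \textbf{Tammes Codes are Softmax Codes.} For all $(d,K)$, the optimal one-vs-rest distance is half the squared Tammes distance, and the HardMax problem has a self-dual solution (Theorem~\ref{thm:value}). This also gives the exact asymptotics of the optimal margin (Corollary~\ref{cor:asymptotic}).

\item \textbf{\GNC\ without Technical Conditions.} For all $(d,K)$ and all class sizes, the global minimizers of the CE loss satisfy $\GNC_1$, $\GNC_2$ and $\GNC_3$ in the zero-temperature limit, for every class including rattlers (Theorem~\ref{thm:main}). For balanced classes we give an explicit exponential rate (Theorem~\ref{thm:rate}).

\item \textbf{The Exact Role of Rattlers.} The HardMax problem may have solutions that are not limits of CE minimizers. All its solutions are self-dual if and only if no Tammes code has a rattler (Theorem~\ref{thm:rattler}). All Softmax Codes are Tammes codes if and only if no Tammes code has two points that touch each other and nothing else (Theorem~\ref{thm:isolated}). We do not determine whether this last situation ever occurs; none of our other results depends on it.

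\item \textbf{Exact Collapse at Every Temperature.} For balanced classes, we find all global minimizers of the CE loss whenever the linear programming bound for Gaussian energy is attained (Theorem~\ref{thm:lp}). This covers polygons, cross-polytopes, the icosahedron, the 600-cell, and the minimal vectors of the $E_8$ and Leech lattices.
\end{itemize}

\paragraph{Related work.} The closest works are \citet{jiang} and \citet{alcala}. A link between the largest sample margin and the Tammes problem was put forward earlier by \citet{zhou}; the two later papers treat the general case as open. For $K\le d+1$, the CE minimizers under spherical constraints were found by \citet{lu} and \citet{yaras}. Beyond that range, the exact results at positive temperature that we know of tie the features to the classifier in advance. Under this restriction, \citet{alcala} compare the CE losses of different Softmax Codes with $K\le 2d$, and \citet{tan} study the circle. \citet{cho} treat a contrastive loss with $K=2d$, assume antipodality as well, and conjecture that both assumptions hold at the optimum. Corollary~\ref{cor:universal} implies their conjecture. \citet{bangachev} relate a different margin, arising from the sigmoid loss, to spherical codes, and \citet{garrod} connect Softmax Codes with the implicit bias of depth.

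We borrow three ideas. Adding the two margins of a pair of classes is a step in the simplex case of \citet{jiang}. Passing to sums and differences of paired vectors is the change of variables of \citet{minty} for monotone operators. The linear programming bound for energy is due to \citet{yudin}, and we use the cases of equality established by \citet{cohnkumar}.

\section{Generalized Neural Collapse and the Tammes Problem}\label{sec:setup}

We recall the model in Section~\ref{sec:ufm} and the two notions of an optimal configuration in Section~\ref{sec:codes}. Throughout, $d\ge2$ and $K\ge2$.

\subsection{The Unconstrained Features Model}\label{sec:ufm}

Let $\OB(d,K)$ be the set of $d\times K$ matrices whose columns lie on the unit sphere $\Sph$. Class $k\in[K]$ has $n_k\ge1$ samples, and $N=\sum_kn_k$. The classes are \emph{balanced} if all $n_k$ are equal, which is the setting of \citet{jiang}. In the unconstrained features model \citep{mixon,fang}, the classifier $W=(w_k)\in\OB(d,K)$ and the features $H=(h_{k,i})\in\OB(d,N)$ are free variables. At temperature $\tau>0$ one minimizes the CE loss
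\begin{equation}\label{eq:ce}
\Lt(W,H)=\frac1N\sum_{k=1}^K\sum_{i=1}^{n_k}\log\Big(1+\sum_{j\ne k}e^{-\ip{w_k-w_j}{h_{k,i}}/\tau}\Big).
\end{equation}
The HardMax problem is to minimize, over the same set,
\begin{equation}\label{eq:hardmax}
\LH(W,H)=\max_{k}\max_{i}\max_{j\ne k}\ \ip{w_j-w_k}{h_{k,i}}.
\end{equation}
By a minimizer we always mean a global minimizer. A pair $(W,H)$ is \emph{self-dual} if $h_{k,i}=w_k$ for all $k$ and $i$.

\subsection{Softmax Codes and Tammes Codes}\label{sec:codes}

\begin{definition}[Softmax Code and Tammes code]
For $W\in\OB(d,K)$, let $r_k(W)=\dist(w_k,\conv\{w_j\}_{j\ne k})$ and
\[
\rrest(W)=\min_kr_k(W),\qquad \rone(W)=\min_{k\ne j}\|w_k-w_j\|.
\]
A maximizer of $\rrest$ is a Softmax Code, and a maximizer of $\rone$ is a Tammes code.
\end{definition}

For unit vectors $x,y$ we write $D(x,y)=1-\ip xy=\frac12\|x-y\|^2$, and we set
\begin{equation}\label{eq:gamma}
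\gamma=\gamma(d,K)=\max_{W\in\OB(d,K)}\min_{k\ne j}D(w_k,w_j)=\frac12\max_{W\in\OB(d,K)}\rone^2(W)>0.
\end{equation}

\begin{definition}[Contacts and rattlers]
A contact of a Tammes code $U$ is a pair $\{k,j\}$ with $D(u_k,u_j)=\gamma$. A contact is isolated if it is disjoint from all other contacts. A Tammes rattler of $U$ is an index that lies in no contact. A softmax rattler of a Softmax Code $W$ is an index $k$ with $r_k(W)>\rrest(W)$.
\end{definition}

\section{Theoretical Analysis of GNC}\label{sec:theory}

Section~\ref{sec:prep} presents the inequality behind all our results, and Section~\ref{sec:main} uses it to establish \GNC. We then turn to rattlers, to fixed temperatures, and to the size of the optimal margin. The proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Preparation: the Midpoint Inequality}\label{sec:prep}

Suppose that each class has one weight $w_k\in\Sph$ and one feature $h_k\in\Sph$, with $\ip{w_k}{h_k}\ge0$. Define
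\begin{equation}\label{eq:midpoints}
a_{kj}=\ip{w_k-w_j}{h_k},\qquad c_k=\frac{\|w_k+h_k\|}2,\qquad u_k=\frac{w_k+h_k}{\|w_k+h_k\|}.
\end{equation}
Thus $a_{kj}$ is the margin of class $k$ against class $j$, and $u_k$ is the midpoint of the arc from $w_k$ to $h_k$. We have $0<c_k\le1$, and $c_k=1$ exactly when $h_k=w_k$.

\begin{lemma}[Midpoint inequality]\label{lem:midpoint}
In this setting, for all $k$ and $j$,
\begin{equation}\label{eq:key}
\frac{a_{kj}+a_{jk}}2\le c_kc_j\,D(u_k,u_j).
\end{equation}
\end{lemma}

If every weight and feature is replaced by the corresponding midpoint, both margins of the pair $\{k,j\}$ become $D(u_k,u_j)$. So their average does not decrease, and a positive average strictly increases unless both classes were already self-dual.

\subsection{Main Result: \GNC\ for All $d$ and $K$}\label{sec:main}

\paragraph{$\GNC_2$ and the Tammes Problem.} We first identify the optimal one-vs-rest distance.

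\begin{theorem}[Tammes codes are Softmax Codes]\label{thm:value}
For all $d$ and $K$,
\begin{equation}\label{eq:value}
\max_{W\in\OB(d,K)}\rrest(W)=\frac12\max_{W\in\OB(d,K)}\rone^2(W)=-\min_{W,H}\LH(W,H).
\end{equation}
Every Tammes code is a Softmax Code, and its self-dual pair minimizes \eqref{eq:hardmax}. Conversely, for every minimizer $(W,H)$ of \eqref{eq:hardmax} there is a Tammes code $U$ such that $h_{k,i}=w_k=u_k$ whenever $k$ is not a Tammes rattler of $U$.
\end{theorem}

The second problem in \eqref{eq:value} is the HardMax problem restricted to self-dual pairs. The theorem says that nothing is gained by lifting this restriction.

\paragraph{$\GNC_1$ and Within-class Variability Collapse.} The HardMax objective ignores classes whose margins have slack. To control those classes we return to the CE loss, for which variability collapse follows from convexity.

\begin{lemma}[$\GNC_1$]\label{lem:collapse}
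Let $\tau>0$ and let $(W,H)$ minimize \eqref{eq:ce}. For each $k$, the features $h_{k,1},\dots,h_{k,n_k}$ are equal to one vector $h_k$, and $\ip{w_k}{h_k}>0$.
\end{lemma}

\paragraph{$\GNC_3$ and Self-Duality.} The following is our main theorem.

\begin{theorem}[Unconditional \GNC]\label{thm:main}
Let $d$, $K$ and $n_1,\dots,n_K$ be arbitrary. Suppose that $\tau_m\to0$, that $(W^m,H^m)$ minimizes $\mathcal L_{\tau_m}$, and that $(W^m,H^m)\to(W,H)$. Then
\[
h_{k,i}=w_k\quad\text{for all }k\in[K],\ i\in[n_k],
\]
and $W$ is both a Tammes code and a Softmax Code.
\end{theorem}

By compactness, all minimizers of \eqref{eq:ce} are therefore close to self-dual Tammes codes once $\tau$ is small. For balanced classes we can quantify this.

\begin{theorem}[Rate of collapse]\label{thm:rate}
Suppose that the classes are balanced and $\tau\le\gamma/(9\log(4K))$. Every minimizer $(W,H)$ of \eqref{eq:ce} satisfies
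\[
\max_{k,i}\|h_{k,i}-w_k\|\le K^3e^{-\gamma/(4\tau)},\qquad \rrest(W)\ge\gamma-2\tau\log K.
\]
\end{theorem}

\subsection{The Role of Rattlers in the HardMax Problem}

We next ask when \emph{every} HardMax solution behaves like a limit of CE minimizers.

\begin{theorem}\label{thm:rattler}
For all $d$ and $K$, the following are equivalent:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item no Tammes code has a Tammes rattler;
\item no Softmax Code has a softmax rattler;
\item every minimizer of \eqref{eq:hardmax} is self-dual.
\end{enumerate}
When they hold, the Softmax Codes are exactly the Tammes codes.
\end{theorem}

Theorem~3.7 of \citet{jiang} assumes (a) and (b), and concludes that (c) is equivalent to the agreement of the two kinds of code. Theorem~\ref{thm:rattler} shows that either assumption alone makes both statements true.

Moving a rattler produces a continuum of Gram matrices, so (a) holds whenever the Tammes code is unique up to isometry. Examples are $(d,K)=(3,13)$ and $(3,14)$ \citep{musin13,musin14}, $(4,10)$ \citep{bachoc}, and $(8,240)$ and $(24,196560)$ \citep{bannai}. For the agreement of the two kinds of code, the exact condition is as follows.

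\begin{theorem}\label{thm:isolated}
Let $K\ge3$. The Softmax Codes are exactly the Tammes codes if and only if no Tammes code has an isolated contact.
\end{theorem}

\subsection{Exact Collapse at Every Temperature}

Fix $\tau>0$, let $G(t)=e^{(t-1)/\tau}$, and define the \emph{Gaussian energy} of $V\in\OB(d,K)$ as the sum over ordered pairs
\[
E(V)=\sum_{k\ne j}G(\ip{v_k}{v_j})=\sum_{k\ne j}e^{-D(v_k,v_j)/\tau}.
\]
Let $P_0=1,P_1,P_2,\dots$ be the Gegenbauer polynomials of $\Sph$, with $P_\ell(1)=1$. Call a polynomial $f=\sum_\ell f_\ell P_\ell$ \emph{admissible} if $f\le G$ on $[-1,1]$ and $f_\ell\ge0$ for all $\ell\ge1$. The linear programming bound states that $E(V)\ge K^2f_0-Kf(1)$ for every admissible $f$. The CE loss is not a pairwise energy and it involves two configurations, but the bound still transfers to it.

\begin{theorem}\label{thm:lp}
Suppose that the classes are balanced and that $E(X)=K^2f_0-Kf(1)$ for some $X\in\OB(d,K)$ and some admissible $f$. Then $\min\Lt=\log(1+E(X)/K)$. The minimizers of \eqref{eq:ce} are exactly the self-dual pairs in which $W$ minimizes $E$, and any such $W$ has distinct columns.
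\end{theorem}

\begin{corollary}\label{cor:universal}
Suppose that the classes are balanced, and let $\tau>0$ be arbitrary. In each case below, the minimizer of \eqref{eq:ce} is self-dual and is unique up to isometry and relabeling. Its classifier is
\begin{itemize}[leftmargin=0.25in,itemsep=0pt]
\item $d=2$: the regular $K$-gon;
\item $K=2d$: the cross-polytope;
\item $(d,K)=(3,12)$ or $(4,120)$: the icosahedron or the 600-cell, respectively;
\item $(d,K)=(8,240)$ or $(24,196560)$: the normalized minimal vectors of the $E_8$ or Leech lattice, respectively.
\end{itemize}
\end{corollary}

The contrastive loss of \citet{cho} is $\mathcal L_1(W,H)+\mathcal L_1(H,W)$ with all $n_k=1$. For $K=2d$, each summand is minimized exactly when $H=W$ is a cross-polytope, and hence so is the sum. This is the statement they conjectured.

\subsection{Insights on the Margin for a Large Number of Classes}

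For fixed $d$, Theorem~3.9 of \citet{jiang} places the optimal margin between quantities of order $K^{-2/(d-1)}$ and $K^{-1/(d-1)}$. Theorem~\ref{thm:value} closes this gap and identifies the constant.

\begin{corollary}\label{cor:asymptotic}
Let $\Delta_{d-1}$ be the optimal density of a sphere packing in $\mathbb R^{d-1}$. For fixed $d$ and $K\to\infty$,
\[
\max_{W\in\OB(d,K)}\rrest(W)=(2+o(1))\left[\frac{2\sqrt\pi\,\Delta_{d-1}}{K}\,\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}\right]^{\frac2{d-1}}.
\]
\end{corollary}

More generally, \eqref{eq:value} turns any bound on spherical codes into a bound on the margin with no loss. For $0<\rho\le2$, margin $\rho$ is achievable for $K$ classes in dimension $d$ if and only if $\Sph$ contains $K$ points with pairwise inner products at most $1-\rho$.

\section{Conclusion}

We have shown that, in the unconstrained features model with spherical constraints, \GNC\ holds for every feature dimension, number of classes and choice of class sizes, and that the limiting geometry is always a self-dual Tammes code. Of the conjectured equivalence between Softmax Codes and Tammes codes, the relation between the optimal values and one inclusion hold in general. The reverse inclusion fails exactly when some Tammes code has an isolated contact, and we leave open whether such a code exists. Our results concern global minimizers; whether training reaches them is a separate question.

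\appendix

\section{Organization and Basic Results}\label{app:basic}

This appendix records the known results that we use, and Appendix~\ref{app:proofs} proves the statements of Section~\ref{sec:theory} in order. We write $\beta=1/\tau$. The first lemma is essentially in \citet[Appendix~C]{jiang}; we include a short proof.

\begin{lemma}[Optimal feature for a fixed classifier]\label{lem:projection}
Let $W\in\OB(d,K)$, let $p_k$ be the point of $\conv\{w_j\}_{j\ne k}$ nearest to $w_k$, and let $r_k=r_k(W)$. For every $h\in\Sph$,
\[
\min_{j\ne k}\ip{w_k-w_j}h\le r_k.
\]
In particular, $r_k\ge\min_{j\ne k}D(w_k,w_j)$. If $r_k>0$, then equality holds in the display exactly for $h=g_k:=(w_k-p_k)/r_k$, and $\ip{w_k}{g_k}\ge0$.
\end{lemma}

\begin{proof}
Since $p_k$ is a convex combination of the $w_j$ with $j\ne k$, the minimum is at most $\ip{w_k-p_k}h\le r_k$. Taking $h=w_k$ gives the second claim. If $r_k>0$, equality forces $h=g_k$. Conversely, the nearest point satisfies $\ip{w_j-p_k}{g_k}\le0$ for $j\ne k$, so $\ip{w_k-w_j}{g_k}\ge r_k$. Finally, $r_k\ip{w_k}{g_k}=1-\ip{w_k}{p_k}\ge0$.
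\end{proof}

\begin{theorem}[\citealp{schoenberg}]\label{thm:schoenberg}
Each $P_\ell(\ip xy)$ is a positive semidefinite kernel on $\Sph$. Every continuous positive semidefinite kernel $F(\ip xy)$ has a uniformly convergent expansion $F=\sum_\ell F_\ell P_\ell$ with $F_\ell\ge0$.
\end{theorem}

In any such expansion, the coefficient of $P_0$ is the mean of $y\mapsto F(\ip xy)$ over the sphere.

\begin{theorem}[{\citealp[Theorem~1.2 and its proof]{cohnkumar}}]\label{thm:ck}
Let $X$ be a configuration listed in Corollary~\ref{cor:universal}, and let $\tau>0$. There is an admissible $f$ with $E(X)=K^2f_0-Kf(1)$. Up to isometry, $X$ is the only $K$-point subset of $\Sph$ with energy $E(X)$.
\end{theorem}

This is the special case of their result for the strictly completely monotonic function $s\mapsto e^{-s/(2\tau)}$ of squared distance.

\begin{theorem}[see \citealp{bhs}]\label{thm:bhs}
Let $\sigma$ be the surface area of $\Sph$ and $v$ the volume of the unit ball in $\mathbb R^{d-1}$. Then
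\[
\lim_{K\to\infty}K^{1/(d-1)}\max_{W\in\OB(d,K)}\rone(W)=2\,(\Delta_{d-1}\sigma/v)^{1/(d-1)}.
\]
\end{theorem}

\section{Theoretical Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:midpoint}}

Put $e_k=(w_k-h_k)/2$ and $s_k=\|e_k\|$. Then $w_k=c_ku_k+e_k$ and $h_k=c_ku_k-e_k$. Moreover,
\[
c_k^2+s_k^2=1,\qquad c_k^2-s_k^2=\ip{w_k}{h_k}\ge0.
\]
Using $\|e_k-e_j\|\ge|s_k-s_j|$, we obtain
\begin{align*}
a_{kj}+a_{jk}=\ip{w_k-w_j}{h_k-h_j}
&=\|c_ku_k-c_ju_j\|^2-\|e_k-e_j\|^2\\
&\le2c_kc_jD(u_k,u_j)+(c_k-c_j)^2-(s_k-s_j)^2.
\end{align*}
From $c_k^2-c_j^2=s_j^2-s_k^2$ we get $|c_k-c_j|(c_k+c_j)=|s_k-s_j|(s_k+s_j)$. Since $s_k+s_j\le c_k+c_j$ and $c_k+c_j>0$, it follows that $|c_k-c_j|\le|s_k-s_j|$. This proves \eqref{eq:key}. \qed

\subsection{Proof of Theorem~\ref{thm:value}}\label{app:value}

\paragraph{The optimal one-vs-rest distance.} Let $\rho^\star=\max\rrest$. By Lemma~\ref{lem:projection}, every Tammes code has $\rrest\ge\gamma$, so $\rho^\star\ge\gamma>0$.

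Let $W$ be a Softmax Code. By Lemma~\ref{lem:projection}, we may apply Lemma~\ref{lem:midpoint} with $h_k=g_k$, and then $a_{kj}\ge\rho^\star$ for $k\ne j$. The midpoints $U=(u_k)$ therefore satisfy
\begin{equation}\label{eq:midcode}
\rho^\star\le c_kc_jD(u_k,u_j)\le D(u_k,u_j)\qquad(k\ne j).
\end{equation}
By \eqref{eq:gamma}, some pair has $D(u_k,u_j)\le\gamma$. Hence $\rho^\star=\gamma$, every Tammes code is a Softmax Code, and $U$ is a Tammes code.

If $\{k,j\}$ is a contact of $U$, then \eqref{eq:midcode} forces $c_k=c_j=1$. Thus $w_k=g_k=u_k$ and $w_j=u_j$, and so $\gamma\le r_k\le\ip{w_k-w_j}{g_k}=\gamma$. We have shown:
\begin{equation}\label{eq:nonrattler}
\text{if $k$ is not a Tammes rattler of $U$, then}\quad w_k=g_k=u_k\quad\text{and}\quad r_k(W)=\gamma.
\end{equation}

\paragraph{The HardMax problem.} For any $(W,H)$, Lemma~\ref{lem:projection} gives $\LH(W,H)\ge-\rrest(W)\ge-\gamma$. The self-dual pair of a Tammes code attains $-\gamma$, which completes the proof of \eqref{eq:value}.

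If $(W,H)$ is any minimizer, then $W$ is a Softmax Code; define $U$ from it as above. Let $k$ not be a Tammes rattler of $U$. By \eqref{eq:nonrattler}, $\min_{j\ne k}\ip{w_k-w_j}{h_{k,i}}\ge\gamma=r_k$. The equality case of Lemma~\ref{lem:projection} gives $h_{k,i}=g_k=w_k=u_k$. \qed

\subsection{Proof of Lemma~\ref{lem:collapse}}

Comparison with a self-dual Tammes code gives
\begin{equation}\label{eq:upper}
\Lt(W,H)\le\log\big(1+(K-1)e^{-\beta\gamma}\big)<\log K.
\end{equation}
If all columns of $W$ were equal, the loss would be $\log K$. So they are not all equal.

Fix $k$. Each $h_{k,i}$ minimizes over $\Sph$ the convex function $F(h)=\sum_{j\ne k}e^{-\beta\ip{w_k-w_j}h}$. For every $h\in\mathbb R^d$,
\begin{equation}\label{eq:grad}
\ip{-\nabla F(h)}{w_k}=\beta\sum_{j\ne k}e^{-\beta\ip{w_k-w_j}h}D(w_k,w_j)>0.
\end{equation}
Thus $F$ has no critical point, and its minimizers over the closed unit ball lie on the sphere. They also form a convex set, so there is only one, say $h_k$. Hence $h_{k,i}=h_k$ for all $i$. Optimality over the ball gives $-\nabla F(h_k)=\nu h_k$ with $\nu\ge0$, and \eqref{eq:grad} then yields $\ip{w_k}{h_k}>0$. \qed

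\medskip
In particular, Lemma~\ref{lem:midpoint} applies to every minimizer of \eqref{eq:ce}. For configurations with one feature per class, we write
\begin{equation}\label{eq:collapsed}
S_k=\sum_{j\ne k}e^{-\beta a_{kj}},\qquad \Lt=\sum_k\frac{n_k}N\log(1+S_k).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

A rattler may contribute exponentially less to the loss than the other classes. We therefore modify only the classes that fail to be self-dual in the limit, so that all remaining terms stay exactly the same.

By Lemma~\ref{lem:collapse}, each $H^m$ has one feature $h_k^m$ per class. The same holds for $H$, and its features $h_k$ satisfy $\ip{w_k}{h_k}\ge0$. Let $a_{kj},c_k,u_k$ refer to the limit $(W,H)$, and let $a^m_{kj},S^m_k$ refer to $(W^m,H^m)$, with $\beta_m=1/\tau_m$. By \eqref{eq:upper} and \eqref{eq:collapsed}, $\log(1+S_k^m)\le NKe^{-\beta_m\gamma}$. Hence $S_k^m=O(e^{-\beta_m\gamma})$, and in the limit
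\begin{equation}\label{eq:limitmargin}
a_{kj}\ge\gamma\qquad(k\ne j).
\end{equation}

Suppose that $R=\{k:h_k\ne w_k\}$ is nonempty. Let $\mathcal A$ be the set of ordered pairs $(k,j)$ with $k\ne j$ and at least one of $k,j$ in $R$. Put
\[
\mu=\min_{(k,j)\in\mathcal A}a_{kj}>0,\qquad \mu'=\min_{(k,j)\in\mathcal A}D(u_k,u_j).
\]
If $(k,j)\in\mathcal A$, then also $(j,k)\in\mathcal A$, and $c_kc_j<1$. Lemma~\ref{lem:midpoint} gives $D(u_k,u_j)\ge\mu/(c_kc_j)>\mu$. Therefore $\mu'>\mu$.

Form a competitor to $(W^m,H^m)$ by replacing both $w_k^m$ and $h_k^m$ with $u_k$ for every $k\in R$. The margins of pairs outside $\mathcal A$ are unchanged. For $j\notin R$, both $w_j^m$ and $h_j^m$ tend to $u_j$. So the new margin of each $(k,j)\in\mathcal A$ tends to $D(u_k,u_j)$.

Split $S_k^m=A_k+B_k$, where $B_k$ collects the terms with $(k,j)\in\mathcal A$. The corresponding sum for the competitor is $A_k+B_k'$. For large $m$ we have $A_k+B_k\le1$, and so
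\[
\log(1+A_k+B_k)\ge\log(1+A_k)+\tfrac12B_k,\qquad \log(1+A_k+B_k')\le\log(1+A_k)+B_k'.
\]
Since $(W^m,H^m)$ is a minimizer, it follows that
\[
\frac1{2N}e^{-\beta_m(\mu+o(1))}\le\frac12\sum_k\frac{n_k}NB_k\le\sum_k\frac{n_k}NB_k'\le Ke^{-\beta_m(\mu'-o(1))}.
\]
For large $m$ this contradicts $\mu'>\mu$. Hence $h_k=w_k$ for all $k$. Now \eqref{eq:limitmargin} reads $D(w_k,w_j)\ge\gamma$, so $W$ is a Tammes code. By Theorem~\ref{thm:value} it is also a Softmax Code. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Use the notation \eqref{eq:midpoints} and \eqref{eq:collapsed} for the minimizer, and put $D_{kj}=D(u_k,u_j)$. Let $\epsilon=e^{-\beta\gamma}$ and $\eta=K^2\epsilon$. The hypothesis on $\tau$ says that $\epsilon\le(4K)^{-9}$.

\paragraph{Step 1: the margins.} Let $x=K(K-1)\epsilon\le1/K$. By \eqref{eq:upper}, $1+\sum_kS_k\le\prod_k(1+S_k)\le e^x$. Since $e^x-1\le x/(1-x)\le\eta$, we get
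\begin{equation}\label{eq:sumS}
\sum_kS_k\le\eta.
\end{equation}
Thus $a_{kj}\ge\gamma-2\tau\log K$ for $k\ne j$, and Lemma~\ref{lem:projection} gives the bound on $\rrest(W)$.

\paragraph{Step 2: the midpoints nearly minimize the energy.} For any positive numbers $\lambda_k$, pair the terms $(k,j)$ and $(j,k)$ and apply the AM--GM inequality and Lemma~\ref{lem:midpoint}. This gives
\begin{equation}\label{eq:amgm}
\sum_k\lambda_kS_k\ge\sum_{k\ne j}\sqrt{\lambda_k\lambda_j}\,e^{-\beta c_kc_jD_{kj}}.
\end{equation}
Taking all $\lambda_k=1$ shows that $E(U)\le\eta$. From now on let $\lambda_k=1/(1+S_k)\in[1-\eta,1]$.

For $V\in\OB(d,K)$, let $S_k^V=\sum_{j\ne k}e^{-\beta D(v_k,v_j)}$. Comparing the minimizer with the self-dual pair of $V$, and using concavity of the logarithm, we find
\[
0\le\sum_k\big[\log(1+S_k^V)-\log(1+S_k)\big]\le\sum_k\lambda_k(S_k^V-S_k).
\]
Together with \eqref{eq:amgm}, this yields
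\begin{equation}\label{eq:compare}
\sum_{k\ne j}\sqrt{\lambda_k\lambda_j}\,e^{-\beta c_kc_jD_{kj}}\le\sum_{k\ne j}\frac{\lambda_k+\lambda_j}2\,e^{-\beta D(v_k,v_j)}.
\end{equation}
In particular $(1-\eta)E(U)\le E(V)$, and therefore
\begin{equation}\label{eq:nearmin}
E(U)\le E(V)+\eta^2\qquad\text{for all }V\in\OB(d,K).
\end{equation}

\paragraph{Step 3: every $k$ has some $j\ne k$ with $D_{kj}\le\frac52\gamma$.} Suppose this fails for $k$. Then $\frac52\gamma<2$, so $\frac52\gamma=1-\cos\theta$ for some $\theta\in(0,\pi)$. All other $u_j$ are at angle more than $\theta$ from $u_k$. By \eqref{eq:gamma}, there are $l\ne l'$ with $D_{ll'}\le\gamma$, and neither equals $k$.

Form $V$ by moving $u_k$ and $u_l$ to the two points at angle $\theta/3$ from $u_k$ on a great circle through $u_k$. The new points are at angle at least $2\theta/3$ from each other and from all remaining points. By concavity of the sine on $[0,\pi/2]$,
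\[
1-\cos\tfrac{2\theta}3=2\sin^2\tfrac\theta3\ge\tfrac49\cdot2\sin^2\tfrac\theta2=\tfrac{10}9\gamma.
\]
Fewer than $4K$ ordered pairs involve $k$ or $l$. They contribute at least $2\epsilon$ to $E(U)$ and at most $4K\epsilon^{10/9}\le\epsilon$ to $E(V)$. Hence $E(V)\le E(U)-\epsilon$. This contradicts \eqref{eq:nearmin}, because $\eta^2=K^4\epsilon^2<\epsilon$.

\paragraph{Step 4: self-duality.} The function $S\mapsto(1+S)^{-1/2}$ is $\frac12$-Lipschitz on $[0,\infty)$, so \eqref{eq:sumS} gives $|\sqrt{\lambda_k}-\sqrt{\lambda_j}|\le\eta/2$. Taking $V=U$ in \eqref{eq:compare}, we obtain
\[
\sum_{k\ne j}\sqrt{\lambda_k\lambda_j}\,e^{-\beta D_{kj}}\big(e^{\beta(1-c_kc_j)D_{kj}}-1\big)\le\frac12\sum_{k\ne j}\big(\sqrt{\lambda_k}-\sqrt{\lambda_j}\big)^2e^{-\beta D_{kj}}\le\frac{\eta^3}8.
\]
Every term on the left is nonnegative. Fix $k$, choose $j$ by Step~3, and keep only the terms $(k,j)$ and $(j,k)$. We have $2\sqrt{\lambda_k\lambda_j}\ge1$ and $e^{-\beta D_{kj}}\ge\epsilon^{5/2}$. Also $\beta D_{kj}\ge1$, since $E(U)\le\eta\le1/e$. Hence
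\[
e^{\beta(1-c_kc_j)D_{kj}}-1\ge1-c_k\ge\frac{1-c_k^2}2=\frac{\|w_k-h_k\|^2}8.
\]
We conclude that $\|w_k-h_k\|^2\le\eta^3\epsilon^{-5/2}=K^6\epsilon^{1/2}$, as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:rattler}}

Assume (a). For any Softmax Code $W$, statement \eqref{eq:nonrattler} applies to every $k$. So $W$ equals the Tammes code $U$, and $r_k(W)=\gamma$ for all $k$. This gives (b). Theorem~\ref{thm:value} then gives both (c) and the agreement of the two kinds of code.

Now assume that (a) fails, and let $k$ be a Tammes rattler of a Tammes code $U$. By Theorem~\ref{thm:value}, $U$ is a Softmax Code with $\rrest(U)=\gamma$. Since $r_k(U)\ge\min_{j\ne k}D(u_k,u_j)>\gamma$, (b) fails. In the self-dual pair of $U$, all margins of $h_{k,1}$ exceed $\gamma$. A small change of $h_{k,1}$ preserves this and affects no other margin. The result is a minimizer of \eqref{eq:hardmax} that is not self-dual, so (c) fails. \qed

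\subsection{Proof of Theorem~\ref{thm:isolated}}

Among any three unit vectors, two have inner product at least $-\frac12$. Thus $0<\gamma\le\frac32$, and $D(x,y)=\gamma$ implies $y\ne\pm x$. By Theorem~\ref{thm:value}, it suffices to prove the following two implications.

\paragraph{An isolated contact yields a Softmax Code that is not a Tammes code.} Let $\{1,2\}$ be an isolated contact of a Tammes code $U$. Since $u_2\ne\pm u_1$, the function $h\mapsto\ip{u_1-u_2}h$ on $\Sph$ has nonzero gradient at $u_1$, where its value is $\gamma$. For $j\ge3$, we have $\ip{u_1-u_j}h>\gamma$ for all $h$ near $u_1$. So some $h$ makes all these margins exceed $\gamma$, and Lemma~\ref{lem:projection} gives $r_1(U)>\gamma$. Likewise $r_2(U)>\gamma$.

Obtain $W$ by moving $u_1$ slightly toward $u_2$. By continuity, $r_1(W)>\gamma$ and $r_2(W)>\gamma$. For $k\ge3$ we had $D(u_k,u_1)>\gamma$, so $r_k(W)\ge\min_{j\ne k}D(w_k,w_j)\ge\gamma$. Hence $W$ is a Softmax Code, but $D(w_1,w_2)<\gamma$.

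\paragraph{A Softmax Code that is not a Tammes code yields an isolated contact.} Let $W$ be such a code, define $g_k,c_k,u_k$ as in Appendix~\ref{app:value}, and put $R=\{k:g_k\ne w_k\}$. For $j\notin R$ and $k\ne j$,
\begin{equation}\label{eq:outside}
D(w_j,w_k)=\ip{w_j-w_k}{g_j}\ge\gamma.
\end{equation}
Some pair has $D(w_k,w_l)<\gamma$, and by \eqref{eq:outside} both its indices lie in $R$. Define an open set and a continuous function on it by
\[
\Omega=\big\{x\in(\Sph)^R:D(x_k,w_j)>\gamma\ \text{ for all }k\in R,\ j\notin R\big\},\qquad \phi(x)=\min_{k,l\in R,\ k\ne l}D(x_k,x_l).
\]

For $k\in R$ and $t\in(0,1]$, let $x_k(t)=(w_k+tg_k)/\|w_k+tg_k\|$. We claim that $x(t)\in\Omega$. Write $x_k(t)=aw_k+bg_k$ with $a,b>0$. Since $g_k\ne w_k$, the triangle inequality is strict and gives $a+b>1$. For $j\notin R$, \eqref{eq:outside} and Lemma~\ref{lem:projection} give
\[
D(x_k(t),w_j)\ge\ip{w_k-w_j}{x_k(t)}=aD(w_k,w_j)+b\ip{w_k-w_j}{g_k}\ge(a+b)\gamma>\gamma.
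\]
This proves the claim. Let $\Omega_0$ be the connected component of $\Omega$ that contains this path. We have $\phi(x(t))<\gamma$ for small $t$. We also have $\phi(x(1))>\gamma$ by \eqref{eq:midcode}, because $x_k(1)=u_k$ and $c_k<1$ for $k\in R$.

Let $Z\subseteq\Omega_0$ be the set of $x$ for which $D(x_k,x_l)=\gamma$ holds for at least two different unordered pairs in $R$. Of two different pairs, each has an index outside the other. The gradient of its equation with respect to that point is nonzero, since the two points of the pair are neither equal nor antipodal. So the two equations have independent gradients, and $Z$ is a finite union of closed submanifolds of codimension two.

Removing a closed submanifold of codimension two from a connected manifold leaves a connected, dense, open subset. Removing these submanifolds one at a time shows that $\Omega_0\setminus Z$ is connected and dense in $\Omega_0$. By density, $\phi$ takes values on both sides of $\gamma$ there. By connectedness, $\phi(x)=\gamma$ for some $x\in\Omega_0\setminus Z$.

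By \eqref{eq:outside} and the definition of $\Omega$, the points $(x_k)_{k\in R}$ and $(w_j)_{j\notin R}$ form a Tammes code. It has exactly one contact within $R$ and none between $R$ and its complement. That contact is isolated. \qed

\subsection{Proof of Theorem~\ref{thm:lp}}

Put $B=Kf_0+1-f(1)$, so that $B=1+E(X)/K>0$.

\paragraph{Step 1: $f(1)<1$.} Admissibility gives $f(1)\le G(1)=1$. Suppose that $f(1)=1$. Then
\[
\frac1{K^2}\sum_{k,j}G(\ip{x_k}{x_j})=\frac BK=f_0.
\]
The power series of $G$ has nonnegative coefficients, so $G(\ip xy)$ is a positive semidefinite kernel. By Theorem~\ref{thm:schoenberg}, the left side is at least the spherical mean $G_0$. But $G_0>f_0$, because $G\ge f$ and $G$ is not a polynomial. This is a contradiction.

\paragraph{Step 2: a weighted linear programming bound.} Let $V\in\OB(d,K)$ and $z_1,\dots,z_K>0$. By admissibility, Theorem~\ref{thm:schoenberg} and the Cauchy--Schwarz inequality,
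\begin{equation}\label{eq:weighted}
\sum_{k,j}z_kz_jG(\ip{v_k}{v_j})\ge\sum_{k,j}z_kz_jf(\ip{v_k}{v_j})+(1-f(1))\sum_kz_k^2\ge\frac BK\Big(\sum_kz_k\Big)^2.
\end{equation}
By Step~1, the first inequality is strict if $V$ has a repeated column. Taking all $z_k=1$ shows that $X$ minimizes $E$.

\paragraph{Step 3: the CE loss.} If $V$ minimizes $E$, then by concavity of the logarithm its self-dual pair has loss at most $\log(1+E(V)/K)=\log B$.

Now let $(W,H)$ be a minimizer of \eqref{eq:ce}, with loss $L\le\log B$. Use the notation \eqref{eq:midpoints} and \eqref{eq:collapsed}, and choose $z_k=(1+S_k)^{-1/2}$. The geometric mean of the $z_k$ is $e^{-L/2}$. Since $a_{kk}=0$, we have $\sum_jz_k^2e^{-\beta a_{kj}}=1$ for each $k$. Therefore
\begin{align*}
K&=\frac12\sum_{k,j}\big(z_k^2e^{-\beta a_{kj}}+z_j^2e^{-\beta a_{jk}}\big)\\
&\ge\sum_{k,j}z_kz_j\,e^{-\beta c_kc_jD(u_k,u_j)}&&\text{(AM--GM and Lemma~\ref{lem:midpoint})}\\
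&\ge\sum_{k,j}z_kz_j\,G(\ip{u_k}{u_j})&&\text{($c_kc_j\le1$)}\\
&\ge\frac BK\Big(\sum_kz_k\Big)^2&&\text{(Eq.~\eqref{eq:weighted})}\\
&\ge KBe^{-L}&&\text{(AM--GM)}\\
&\ge K&&\text{($L\le\log B$).}
\end{align*}
All five inequalities are equalities. The fifth gives $L=\log B$, so the self-dual pair of every minimizer of $E$ is optimal. The fourth shows that the $z_k$ are all equal. The third then shows that $E(U)=K(B-1)=E(X)$ and that $U$ has distinct columns. Consequently $D(u_k,u_j)>0$ for $k\ne j$, and the second forces $c_k=1$ for all $k$. Hence $h_k=w_k=u_k$ for all $k$, and $W$ minimizes $E$. \qed

\subsection{Proofs of Corollaries~\ref{cor:universal} and~\ref{cor:asymptotic}}

For Corollary~\ref{cor:universal}, Theorem~\ref{thm:ck} supplies the hypothesis of Theorem~\ref{thm:lp}. So every minimizer is self-dual, and its classifier is a set of $K$ distinct points with energy $E(X)$. By Theorem~\ref{thm:ck}, this set is isometric to $X$.

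For Corollary~\ref{cor:asymptotic}, substitute Theorem~\ref{thm:bhs} into \eqref{eq:value} and use $\sigma/v=2\sqrt\pi\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$. \qed

\end{document}
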